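\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Threshold of Adam for the Squared Maximum Norm]
{The Exact Local Convergence Threshold of Adam for the Squared Maximum Norm
in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the step sizes for which deterministic Adam converges locally
exponentially on the nonsmooth function $\frac{\mu}{2}\Vert w\Vert_\infty^2$,
$w\in\mathbb{R}^N$, when $N$ is large in terms of the momentum parameter
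$\beta_1$. Convergence from a whole neighborhood of initial states, moments
included, holds if and only if
$\alpha\mu/\sqrt{\varepsilon}<2(1+\beta_1^N)/(1-\beta_1^N)$. This is the
condition for smooth functions with $\beta_1^N$ in place of $\beta_1$. It is
necessary in every dimension. We prove that it is sufficient under an explicit
restriction, which holds for $\beta_1=0.9$ and $N\geq200$, and for all large
$N$ if $\beta_1^N\leq N^{-\omega}$ with $\omega>2$. An example shows that no
exponent $\omega<2$ would do.
\end{abstract}

\maketitle

\section{Introduction}

The Adam algorithm of Kingma and Ba \cite{KB} is well understood near a smooth
nondegenerate minimum. If $\mu$ is the largest eigenvalue of the Hessian, Bock
and Wei{\ss} \cite{BW} proved local exponential convergence when
\begin{equation}\label{smooth}
  \frac{\alpha\mu}{\sqrt{\varepsilon}}<2\,\frac{1+\beta_1}{1-\beta_1}.
\end{equation}
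The right-hand side is the stability threshold of the heavy ball method on
quadratics (see \cite{DGJR}). It equals $38$ for the customary value
$\beta_1=0.9$, and it underlies the study of Adam at the edge of stability
\cite{Co}. For nonsmooth functions, general stationarity results can be found
in \cite{L} and \cite{XHLT}. Ferrera and G\'omez Gil \cite[Theorem 2.11]{FG}
obtained local exponential convergence for locally Lipschitz functions such that
$\Vert\nabla C(w)\Vert\leq\mu\Vert w-w^*\Vert$ and
$\langle\nabla C(w),w-w^*\rangle\geq\delta\Vert w-w^*\Vert^2$ at the points of
differentiability. The function that motivates their work is the squared
maximum norm. For $C=\frac\mu2\Vert\cdot\Vert_\infty^2$ on $\mathbb{R}^N$ one
has $\delta=\mu/N$, and their restrictions on the parameters imply
\[
  \beta_1<\frac1{4N}\qquad\text{and}\qquad
  \frac{\alpha\mu}{\sqrt\varepsilon}<\frac5{8N}.
\]

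Our purpose is to find how far these restrictions can be relaxed. The Hessian
of this function has largest eigenvalue $\mu$ almost everywhere, so one might
hope for \eqref{smooth}. We show that the right condition is
\begin{equation}\label{answer}
  \frac{\alpha\mu}{\sqrt{\varepsilon}}<2\,\frac{1+\beta_1^N}{1-\beta_1^N}.
\end{equation}
It is necessary for all $N$ and $\beta_1$ (Theorem \ref{necessary}). It is
sufficient under a restriction \eqref{star} that holds for each $\beta_1$ once
$N$ is large (Theorem \ref{sufficient}). That restriction requires, roughly,
that $N^2\beta_1^N$ be small, and the exponent $2$ cannot be lowered (Example
\ref{example}). For $\beta_1=0.9$ and $N\geq200$, the threshold is therefore not
$38$ but a number within $3\cdot10^{-9}$ of $2$.

Let us place this among the closest results on momentum. Worst-case rates of the
heavy ball method under the two inequalities of \cite{FG} were computed
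numerically in \cite{GGIM}. On smooth strongly convex functions, periodic orbits
were used to disprove its convergence in \cite{LRP} and \cite{GTD2}, and a sharp
threshold for Polyak's tuning is found in \cite{PT}. We borrow the use of
periodic orbits. In those works, however, the function is chosen to fit the
orbit, whereas here it is given in advance. With random gradients, it is known
that momentum may fail to enlarge the range of stable steps: see the mean-square
threshold in \cite{EP} and the experiments in \cite{AAW}. In our case this is
caused by nondifferentiability alone. Finally, the energy of Section
\ref{sec:reduction} comes from \cite{GFJ}. A version of it is applied in
\cite{GTD1} to nonsmooth convex functions of quadratic growth, with
$\Vert\cdot\Vert_\infty^2$ as a hard instance. This energy need not decrease
when $\alpha\mu/\sqrt\varepsilon>2$, and most of our work goes into that range.

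We now fix the notation. We write $\Vert\cdot\Vert$ for the euclidean norm,
$e_1,\dots,e_N$ for the canonical basis, and $w_{n,i}$ for the coordinates of a
vector $w_n$. The objective function is always
\[
  C(w)=\frac\mu2\bigl(\Vert w\Vert^\star\bigr)^2,
\]
where $\mu>0$ and $\Vert\cdot\Vert^\star$ is a norm on $\mathbb{R}^N$ with
$\Vert w\Vert^\star\leq\Vert w\Vert$. As in \cite{FG}, $\zeta_w$ is the element
of least euclidean norm of the subdifferential $\partial C(w)$.

\begin{definition}[Adam]
Let $\varepsilon,\alpha>0$, $\beta_1\in(0,1)$ and $\beta_2\in[0,1)$, and let
$\alpha_n>0$ satisfy $\sum_n|\alpha_n-\alpha|<\infty$. From an initial state
$x_0=(m_0,v_0,w_0)$ in $X=\mathbb{R}^N\times[0,\infty)^N\times\mathbb{R}^N$, the
algorithm generates $x_n=(m_n,v_n,w_n)$ by the coordinatewise formulas
\begin{align*}
  m_{n+1}&=\beta_1m_n+(1-\beta_1)\zeta_{w_n},\\
  v_{n+1}&=\beta_2v_n+(1-\beta_2)\zeta_{w_n}^2,\\
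  w_{n+1}&=w_n-\alpha_n\frac{m_{n+1}}{\sqrt{v_{n+1}+\varepsilon}}.
\end{align*}
\end{definition}

This covers constant steps, and also the bias correction
$\alpha_n=\alpha(1-\beta_2^{n+1})^{1/2}/(1-\beta_1^{n+1})$ used in \cite{FG}.

\begin{definition}\label{def:lec}
Adam \emph{converges locally exponentially} if there are $A,R>0$ and $L\in(0,1)$
such that $\Vert x_n\Vert\leq AL^n\Vert x_0\Vert$ for all $n$ and all $x_0\in X$
with $\Vert x_0\Vert\leq R$. The origin is \emph{unstable} if there is $R>0$
such that $\sup_n\Vert x_n\Vert\geq R$ for some initial states arbitrarily close
to $0$.
\end{definition}

The first property is the conclusion of \cite[Theorem 2.11]{FG}. As in that
theorem, $m_0$ is small but need not vanish. Throughout the paper we put
\[
  \beta=\beta_1,\qquad c=\frac{\beta}{1-\beta},\qquad
  \tau=\frac{\alpha\mu}{\sqrt\varepsilon},\qquad
  \tau_k=2\,\frac{1+\beta^k}{1-\beta^k}\quad(k\geq1).
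\]
The numbers $\tau_k$ decrease to $2$. Conditions \eqref{smooth} and
\eqref{answer} read $\tau<\tau_1$ and $\tau<\tau_N$.

\section{Reduction to a Homogeneous System}\label{sec:reduction}

In this section the norm $\Vert\cdot\Vert^\star$ is arbitrary. We identify the
system that governs Adam near the origin and derive a convergence criterion.

The map $g(w)=\zeta_w/\mu$ is positively homogeneous. Let $G$ be the closure of
its graph. If $(w,g)\in G$, then $g$ is a subgradient of
$\frac12(\Vert\cdot\Vert^\star)^2$ at $w$. Hence, with $r=\Vert w\Vert^\star$,
\begin{equation}\label{subgrad}
  \langle g,w\rangle=r^2,\qquad
  \langle g,y\rangle\leq r\Vert y\Vert^\star\ \text{ for all }y,\qquad
  \Vert g\Vert\leq r.
\end{equation}
We replace $m_n$ by $u_n=-c\alpha m_n/\sqrt\varepsilon$ in the state $x_n$,
which does not affect Definition \ref{def:lec}. Then Adam satisfies
\begin{equation}\label{adam}
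  u_{n+1}=\beta\bigl(u_n-\tau g(w_n)\bigr),\qquad
  w_{n+1}=w_n+\frac{\alpha_n}{\alpha}\,
  \frac{u_{n+1}}{c\sqrt{1+v_{n+1}/\varepsilon}}.
\end{equation}
We reserve the word \emph{trajectory} for a solution of the heavy ball system
\begin{equation}\label{hb}
  u_{n+1}=\beta(u_n-\tau g_n),\qquad w_{n+1}=w_n+\frac{u_{n+1}}{c},\qquad
  (w_n,g_n)\in G.
\end{equation}
Given a trajectory, we put $w_{-1}=w_0-u_0/c$ and
\[
  r_n=\Vert w_n\Vert^\star,\qquad z_n=w_n+u_n,\qquad
  E_n=\Vert z_n\Vert^2+\tau c\,r_{n-1}^2 .
\]
Note that $\sqrt{E_n}$ is a norm of $(u_n,w_n)$, and that
\begin{equation}\label{z}
  u_n=c(w_n-w_{n-1}),\qquad z_{n+1}=z_n-\tau g_n,\qquad
  w_n=\beta w_{n-1}+(1-\beta)z_n.
\end{equation}

\begin{lemma}\label{energy}
Every trajectory satisfies $E_{n+1}-E_n=\tau\bigl((\tau-2)r_n^2-D_n\bigr)$, where
\begin{align*}
  D_n&=2\langle g_n,u_n\rangle-c(r_n^2-r_{n-1}^2)+\tau(r_n^2-\Vert g_n\Vert^2)\\
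  &=c(r_n-r_{n-1})^2+2c\bigl(r_nr_{n-1}-\langle g_n,w_{n-1}\rangle\bigr)
  +\tau(r_n^2-\Vert g_n\Vert^2).
\end{align*}
The three terms in the last line are nonnegative.
\end{lemma}

\begin{proof}
By \eqref{subgrad} and \eqref{z},
\[
  \Vert z_{n+1}\Vert^2-\Vert z_n\Vert^2
  =-2\tau\bigl(r_n^2+\langle g_n,u_n\rangle\bigr)+\tau^2\Vert g_n\Vert^2
\]
and $\langle g_n,u_n\rangle=c(r_n^2-\langle g_n,w_{n-1}\rangle)$. This gives both
formulas. The signs follow from \eqref{subgrad}.
\end{proof}

\begin{proposition}\label{criterion}
If no trajectory satisfies $E_n\geq E_0>0$ for all $n$, then Adam converges
locally exponentially.
\end{proposition}

\begin{proof}
There is an integer $j\geq2$ such that
$\min_{1\leq n\leq j}E_n\leq(1-1/j)E_0$ on every trajectory. Otherwise, by
homogeneity, for each $j$ some trajectory has $E_0=1$ and $E_n>1-1/j$ for
$n\leq j$. One step multiplies $E_n$ by at most a constant and $G$ is closed, so
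a diagonal subsequence converges to a trajectory with $E_n\geq E_0=1$ for all
$n$, which is excluded. Iterating, we see that $E_n/E_0\to0$ uniformly over
nonzero trajectories. Fix $p$ such that $\beta_2^p\leq\frac14$ and
$\Vert(u_p,w_p)\Vert\leq\frac14\Vert(u_0,w_0)\Vert$ on every trajectory.

On the unit ball, one step of Adam multiplies $\Vert x_n\Vert$ by at most a
constant independent of $n$. We claim that there are $n_0$ and $R>0$ such that
$\Vert x_{n+p}\Vert\leq\frac12\Vert x_n\Vert$ whenever $n\geq n_0$ and
$\Vert x_n\Vert\leq R$. If not, take segments $x_n,\dots,x_{n+p}$ that violate
this inequality, with $n\to\infty$ and $\Vert x_n\Vert\to0$. Divide them, and the
corresponding values of $g$, by $\Vert x_n\Vert$, and pass to a convergent
subsequence. In the limit $(u,w)$ satisfies \eqref{hb}, and $v$ is multiplied by
$\beta_2$ at each step. So the last state has norm at most $\frac14$, a
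contradiction. The claim and the bound for one step prove the result.
\end{proof}

We obtain at once a range of steps valid for all norms and all momenta.

\begin{theorem}\label{allnorms}
If $\tau<2$, then Adam converges locally exponentially.
\end{theorem}

\begin{proof}
By Lemma \ref{energy}, $E_1\leq E_0-\tau(2-\tau)r_0^2-\tau c(r_0-r_{-1})^2$.
Thus $E_1<E_0$ unless $w_0=w_{-1}=0$, in which case $E_0=0$.
\end{proof}

\section{Failure of Local Convergence}

From now on $\Vert\cdot\Vert^\star=\Vert\cdot\Vert_\infty$. This section proves
that \eqref{answer} is necessary. We have
\[
  g(w)=\frac1{|I|}\sum_{i\in I}w_ie_i,
\]
where $I$ is the set of coordinates of maximal modulus. Hence, along a
trajectory, $g_n$ is given by the same formula with a nonempty set $I_n$ of
coordinates of maximal modulus of $w_n$. If $I_n=\{i\}$, we say that the
coordinate $i$ is \emph{hit} at time $n$, and we write $i=i_n$. A trajectory is
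\emph{strict} if every $w_n$ is nonzero and has only one coordinate of maximal
modulus.

We first show that a self-similar strict trajectory is an obstruction for Adam
itself, in spite of the second moment and the varying steps.

\begin{proposition}\label{obstruction}
Assume that a strict trajectory $\bar y_n=(\bar u_n,\bar w_n)$ satisfies
$\bar y_{n+p}=\rho^p\bar y_n$ for all $n$, where $p\geq1$ and $\rho\geq1$. Then
Adam does not converge locally exponentially. If $\rho>1$, the origin is
unstable.
\end{proposition}

\begin{proof}
Let $i_n$ be the coordinate hit by this trajectory at time $n$. Let $T_n$ be the
linear map of $(u,w)$ given by \eqref{hb} with $g_n=w_{i_n}e_{i_n}$. The sequence
$(T_n)$ has period $p$, and $T_n$ acts on each pair $(u_i,w_i)$ by a matrix of
determinant $\beta$. If $(\bar u_{0,i},\bar w_{0,i})\neq0$, the $i$th block of
$T_{p-1}\cdots T_0$ therefore has eigenvalues $\rho^p$ and $(\beta/\rho)^p$.
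Otherwise $i$ is never hit, and the eigenvalues are $1$ and $\beta^p$. All the
blocks are diagonalizable, so $\rho^{k-n}\Vert T_{n-1}\cdots T_k\Vert$ is bounded
for $n>k$.

By strictness and self-similarity, there is $\eta>0$ with the following property.
If $y=(u,w)$ and $\Vert y-\bar y_n\Vert\leq\eta\rho^n$, then $i_n$ is the only
coordinate of maximal modulus of $w$, and
$\eta\rho^n\leq\Vert y\Vert\leq\rho^n/\eta$. For a run of Adam and $s>0$, put
\[
  y_n=\frac{(u_n,w_n)}{s},\qquad \Delta_n=\rho^{-n}\Vert y_n-\bar y_n\Vert .
\]
If $\Delta_k\leq\eta$, then by \eqref{adam} the norm of $y_{k+1}-T_ky_k$ is at
most a constant times $\rho^k(|\alpha_k-\alpha|+\Vert v_{k+1}\Vert)$. So, if
$\Delta_k\leq\eta$ for $n_0\leq k<n$, then
\begin{equation}\label{duhamel}
  \Delta_n\leq B_1\Bigl(\Delta_{n_0}+\sum_{k=n_0}^{n-1}
  \bigl(|\alpha_k-\alpha|+\Vert v_{k+1}\Vert\bigr)\Bigr),
\end{equation}
where $B_1\geq1$ does not depend on $n_0$, $n$, $s$ or the run. Fix $n_0$ such
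that $B_1\sum_{k\geq n_0}|\alpha_k-\alpha|\leq\eta/3$.

Next we choose the initial state. Let $F_n$ be the map \eqref{adam} with
$v_{n+1}$ replaced by $0$. It is continuous on the open set $\Omega$ of pairs
$(u,w)$ such that $w$ has only one coordinate of maximal modulus. The equation
$F_n(u,w)=(u',w')$ is solved by
\[
  w=w'-\frac{\alpha_n}{c\alpha}u',\qquad u=\frac{u'}\beta+\tau g(w),
\]
and this solution lies in $\Omega$ for a dense set of $(u',w')$. Thus
$\Omega\cap F_n^{-1}(O)$ is open and nonempty whenever $O$ is. Going back $n_0$
steps, we find $(u,w)$ whose orbit under $F_0,F_1,\dots$ lies in $\Omega$ before
time $n_0$, and is within $\eta/(4B_1)$ of $\bar y_{n_0}$ at time $n_0$.

Start Adam at $x_0=s(u,0,w)$. As $s\to0$, the points $y_0,\dots,y_{n_0}$ tend to
that orbit, and $\Vert v_{n_0}\Vert=O(s^2)$. So $B_1\Delta_{n_0}\leq\eta/3$ for
small $s$. Since
$\Vert v_{k+1}\Vert\leq\max\{\Vert v_k\Vert,\mu^2\Vert w_k\Vert^2\}$, in
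\eqref{duhamel} we have $\Vert v_{k+1}\Vert\leq B_2s^2\rho^{2k}$, with $B_2$
independent of $s$ and $k$. By induction,
\[
  \Delta_n\leq\eta\quad\text{and}\quad\Vert x_n\Vert\geq\eta s\rho^n
  \qquad\text{if } n\geq n_0\text{ and } B_1B_2s^2\sum_{k=0}^{n-1}\rho^{2k}\leq\frac\eta3 .
\]
Any given $n\geq n_0$ qualifies when $s$ is small, which rules out
$\Vert x_n\Vert\leq AL^n\Vert x_0\Vert$. If $\rho>1$, then at the last $n$ that
qualifies, $s\rho^n$ is bounded below by a positive constant independent of $s$.
\end{proof}

The trajectories that we need hit $k$ coordinates in turn. Each of them crosses
from one face of the cube to the opposite face in $k$ steps.

\begin{theorem}\label{necessary}
If $\tau\geq\tau_N$, then Adam does not converge locally exponentially. If in
addition $\tau\notin\{\tau_1,\dots,\tau_N\}$, the origin is unstable.
\end{theorem}

\begin{proof}
Let $k\leq N$ be the least integer with $\tau_k\leq\tau$. By continuity there is
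$\rho\geq1$ such that
\[
  \tau=P\bigl(1+(\beta/\rho)^k\bigr),\qquad\text{where }P=\frac{1+\rho^k}{1-\beta^k},
\]
and $\rho>1$ if $\tau\neq\tau_k$. Define $(\xi_t)_{t\in\mathbb{Z}}$ by
\begin{equation}\label{xi}
  \xi_t=1-P(1-\beta^t)\quad(0\leq t\leq k),\qquad \xi_{t+k}=-\rho^k\xi_t .
\end{equation}
Then $U_t=c(\xi_t-\xi_{t-1})$ equals $-P\beta^t$ for $1\leq t\leq k$, and
$U_0=P(\beta/\rho)^k$. Hence $U_{t+1}=\beta(U_t-\tau\xi_t)$ if $k$ divides $t$,
and $U_{t+1}=\beta U_t$ otherwise. Put $w_{n,i}=\rho^i\xi_{n-i}$ for $i\leq k$
and $w_{n,i}=0$ for $i>k$. This is a strict trajectory with
$w_{n+2k}=\rho^{2k}w_n$, provided that
\[
  |\xi_t|<\rho^t\qquad\text{for }0<t<k .
\]
By Proposition \ref{obstruction}, only this inequality remains to be proved.

Let $k\geq2$. Clearly $\xi_t<1\leq\rho^t$ for these $t$. The sequence
$-\xi_t-\rho^t$ is concave on $[0,k]$ and vanishes at $k$, so it is enough to show
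that it is negative at $k-1$. Assume the contrary, and put $S=\rho^{k-1}$ and
$B=\beta^{k-1}$. Then $P(1-B)\geq1+S$. Subtracting this from
$P(1-\beta B)=1+\rho S$, we get $PB(1-\beta)\leq S(\rho-1)$. Keeping only the
diagonal terms in the product of sums below, we obtain
\begin{align*}
  (S-1)\Bigl(1-\frac BS\Bigr)
  &=(\rho-1)\Bigl(1-\frac\beta\rho\Bigr)
    \sum_{j=0}^{k-2}\rho^j\sum_{j=0}^{k-2}\Bigl(\frac\beta\rho\Bigr)^j\\
  &\geq(\rho-1)\Bigl(1-\frac\beta\rho\Bigr)\frac{1-B}{1-\beta}
  \geq\Bigl(1-\frac\beta\rho\Bigr)\frac{B(1+S)}{S}.
\end{align*}
This rearranges to $(1+S)\bigl(1+(\beta/\rho)^k\bigr)\geq2(1+B)$. Therefore
$\tau(1-B)\geq2(1+B)$, that is, $\tau\geq\tau_{k-1}$, against the choice of $k$.
\end{proof}

\begin{remark}
If $\tau>\tau_N$, $\beta_2>0$ and $\alpha_n=\alpha$ for all $n$, then Adam even
has an orbit of period $2N$ on which $C$ is a positive constant. For $r>0$ put
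\[
  \bar m=\frac{(1-\beta)\mu r}{1+\beta^N},\qquad
  \bar v=\frac{(1-\beta_2)\mu^2r^2}{1-\beta_2^N},\qquad
  d(r)=\sum_{j=0}^{N-1}\frac{\alpha\beta^j\bar m}{(\varepsilon+\beta_2^j\bar v)^{1/2}} .
\]
The quotient $d(r)/r$ tends to $2\tau/\tau_N>2$ as $r\to0$ and to $0$ as
$r\to\infty$, so $d(r)=2r$ for some $r$. A coordinate that leaves $r$ with
updated moments $(\bar m,\bar v)$ then decreases strictly to $-r$ in $N$ steps,
and a hit there produces the moments $(-\bar m,\bar v)$. Let the $N$ coordinates
perform this motion with delays $0,1,\dots,N-1$.
\end{remark}

\section{Local Convergence}

In this section we prove that, in high dimension, nothing else obstructs
convergence. We put
\[
  b=\beta^N,\qquad q=\frac{b}{1-b},\qquad \nu=Nq,\qquad K=\frac Nc,
\]
so that $\tau_N=2+4q$, and we assume that
\begin{equation}\label{star}\tag{$\star$}
  \frac{N^2\beta^N}{1-\beta^N}\,
  \max\Bigl\{1,\frac{N(1-\beta)^2}{\beta^2}\Bigr\}\leq10^{-4}.
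\end{equation}
This means that $N\nu\leq10^{-4}$ and $K^2\nu\leq10^{-4}$. We will also use its
consequences
\[
  K\geq\log(1/b)\geq9,\qquad 9q\leq9\nu\leq K\nu\leq1.2\cdot10^{-5}.
\]
In view of Theorem \ref{allnorms}, we suppose that $2\leq\tau<2+4q$.

The plan is the following. If the energy never drops below its initial value,
then $D_n$ is small and $r_n$ is almost constant. In that regime a hit increases
$|z_{n,i}|$ only if the coordinate $i$ has waited too long for it. But the
average wait is at most $N$. A logarithmic potential turns this into an exact
inequality, and it also keeps the trajectory in that regime.

When the coordinate $i$ is hit at time $n$ and $\sigma$ is the sign of $w_{n,i}$,
we put
\[
  a_n=\sigma u_{n,i},\qquad P_n=\tau r_n-a_n .
\]
By \eqref{hb}, \eqref{z} and Lemma \ref{energy},
\begin{gather}
  \sigma z_{n,i}=r_n+a_n,\qquad
  -\sigma z_{n+1,i}=(\tau-1)r_n-a_n,\qquad
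  -\sigma u_{n+1,i}=\beta P_n,\label{hit}\\
  D_n=2r_na_n-c(r_n^2-r_{n-1}^2).\label{Dhit}
\end{gather}
We call the time $n$ \emph{regular} if $|I_n|=1$, $0.8\leq r_n\leq1.1$ and
$|a_n|\leq\frac18$. At regular times $1.47\leq P_n\leq2.33$.

\begin{lemma}\label{regular}
\begin{enumerate}[label=\textup{(\arabic*)},wide]
\item If $r_{n-1}\geq0.95$, $r_n\leq1.1$ and $D_n\leq150K\nu$, then $n$ is regular.
\item If $n'<n$ are consecutive hits of the same coordinate, and all the times
in $[n',n]$ are regular, then $a_n=\beta^{n-n'}P_{n'}$. In particular, $a_n>0$
and $\beta^{n-n'}\leq\frac18$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use the three nonnegative terms of Lemma \ref{energy}. The first gives
$(r_n-r_{n-1})^2\leq150K^2q\leq0.015$, so $r_n\geq0.8$. If $|I_n|\geq2$, the third
would give $D_n\geq\tau r_n^2/2\geq0.64$, which is false. By \eqref{Dhit}, the
second equals $2r_n\bigl(a_n-c(r_n-r_{n-1})\bigr)$. As $cD_n\leq150N\nu$,
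\[
  |a_n|\leq\sqrt{cD_n}+\frac{D_n}{2r_n}\leq\sqrt{0.015}+0.0012<\frac18 .
\]

(2) Let $i$ be the coordinate and $\sigma$ its sign at time $n'$. By \eqref{hit},
$z_{n,i}=z_{n'+1,i}$ has sign $-\sigma$, and $u_{n,i}=-\sigma\beta^{n-n'}P_{n'}$.
Since $r_n+a_n>0$, the sign of $w_{n,i}$ is that of $z_{n,i}$.
\end{proof}

The exact value of the threshold enters through the next inequality.

\begin{lemma}\label{calculus}
Let $\kappa=4b/(1+b)^2$ and $\gamma=(\tau_N-\tau)/2>0$. For $0<t<1$,
\[
  \max\Bigl\{\log\frac{\tau-1-t}{1+t},\,-10q-\log(1+t)\Bigr\}
  \leq\kappa\log\frac{b(\tau-t)}{t}-\gamma .
\]
\end{lemma}

\begin{proof}
Let $f(\tau,t)=\log\frac{\tau-1-t}{1+t}-\kappa\log\frac{b(\tau-t)}t$. For
$2\leq\tau\leq\tau_N$ we have
$\partial_\tau f=\frac1{\tau-1-t}-\frac\kappa{\tau-t}\geq\frac12$. So, for the
first term of the maximum, it suffices to show that $f(\tau_N,t)\leq0$. Now
$\partial_tf(\tau_N,t)$ has the sign of
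\[
  \kappa(1+t)(\tau_N-1-t)-t(\tau_N-t)=\kappa(\tau_N-1)-(1-\kappa)t(\tau_N-t),
\]
which decreases on $(0,1)$. At $t=2q$ we have $1+t=\tau_N-1-t=\frac{1+b}{1-b}$
and $\tau_N-t=\frac2{1-b}$, so both this expression and $f(\tau_N,t)$ vanish.
Hence the maximum of $f(\tau_N,\cdot)$ is $0$.

For the second term we use $\tau-t\geq1$, $\kappa\leq4b$ and $\log y\leq y/8+2$:
\[
  \kappa\log\frac{t}{b(\tau-t)}\leq\frac t2+8b\leq\log(1+t)+8q .
\]
It remains to note that $\gamma\leq2q$.
\end{proof}

In the next two lemmas we consider a trajectory of the kind that Proposition
\ref{criterion} asks us to exclude. We number its times from $-2N$, so that
\begin{equation}\label{nodrop}
  E_n\geq E_{-2N}>0\qquad\text{for all }n\geq-2N .
\end{equation}

\begin{lemma}\label{start}
After multiplying the trajectory by a positive constant, we have:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $r_{-1}=1$, the times $-2N,\dots,-1$ are regular, and
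$E_n\geq E_0-9\tau\nu$ for all $n$;
\item if $n\geq-N$ and all the times in $[-2N,n]$ are regular, then $a_n\geq-3q$;
\item $\Vert z_0\Vert_\infty\leq1+9Kq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $R>0$ be the maximum of $r_{-2N-1},\dots,r_{-1}$. By Lemma \ref{energy},
\begin{equation}\label{window}
  \tau\sum_{n=-2N}^{-1}D_n+(E_0-E_{-2N})\leq8\tau\nu R^2,
\end{equation}
and both terms on the left are nonnegative. As $c(r_n-r_{n-1})^2\leq D_n$, the
Cauchy--Schwarz inequality shows that any two of those radii differ by at most
$4R\sqrt{K\nu}\leq0.02R$. We may thus normalize $r_{-1}=1$, and then they all lie
in $[0.98,1.03]$. The right-hand side of \eqref{window} is at most $9\tau\nu$,
and (1) follows from Lemma \ref{regular}(1) and \eqref{nodrop}.

(2) Suppose that $-N\leq k\leq0$ and that the coordinate $i$ is not hit at the
times $k-N,\dots,k-1$. By \eqref{z},
$w_{k-1,i}-z_{k,i}=b(w_{k-N-1,i}-z_{k,i})$, and $u_k=\beta(z_k-w_{k-1})$. Therefore
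\begin{equation}\label{quiet}
  |u_{k,i}|\leq|z_{k,i}-w_{k-1,i}|=q\,|w_{k-1,i}-w_{k-N-1,i}|\leq3q .
\end{equation}
If $i=i_n$ is hit for the first time at $n$, this gives
$|a_n|\leq|u_{-N,i}|\leq3q$. Otherwise $a_n>0$ by Lemma \ref{regular}(2).

(3) For $-N\leq k\leq-1$, it follows from \eqref{Dhit}, \eqref{window} and (2) that
\[
  c(r_k^2-1)=\sum_{n=k+1}^{-1}(D_n-2r_na_n)\leq16\nu ,
\]
so $r_k\leq1+8Kq$. If the last hit of $i$ before time $0$ occurs at such a $k$,
then $|z_{0,i}|=(\tau-1)r_k-a_k\leq r_k+8q\leq1+9Kq$. For the other coordinates,
\eqref{quiet} with $k=0$ gives $|z_{0,i}|\leq1+3q$.
\end{proof}

With this normalization, we call a time $k\geq0$ \emph{good} if it is regular and
$r_k\geq e^{-20Kq}$. The potential is
\[
  H_n=\sum_{i=1}^Nh_{n,i},\qquad\text{where }
  h_{n,i}=\log\max\Bigl\{\frac{|z_{n,i}|}{\theta},1\Bigr\}
  \text{ and }\theta=e^{-22Kq}.
\]
By Lemma \ref{start}(3), $H_0\leq31K\nu$.

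\begin{lemma}\label{potential}
Let $n\geq0$, and assume that all the times in $[0,n)$ are good. Then:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $H_n\leq H_0+15\nu-\gamma\max\{n-N,0\}$, and in particular $H_n\leq33K\nu$;
\item $\Vert z_n\Vert^2\leq\Vert z_0\Vert^2+31\nu$;
\item $c(r_{n-1}^2-1)\leq140K\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $0\leq k<n$ and $t_k=a_k/r_k$. Then $-4q\leq t_k<1$ by Lemma
\ref{start}(2), and $r_k\geq e^{18q}\theta$. Consequently
\begin{equation}\label{above}
  |z_{k,i_k}|=(1+t_k)r_k\geq\theta,
\end{equation}
and \eqref{hit} gives
\[
  H_{k+1}-H_k=\max\Bigl\{\log\frac{\tau-1-t_k}{1+t_k},\,
  \log\frac\theta{r_k}-\log(1+t_k)\Bigr\}.
\]
If $k$ is the first hit of $i_k$ in $[0,n)$, we bound this by
$\log\frac{1+8q}{1-4q}\leq13q$. Otherwise, let $k'$ be the previous hit of $i_k$.
By Lemmas \ref{regular}(2) and \ref{calculus},
\begin{equation}\label{increment}
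  H_{k+1}-H_k\leq\kappa\log\frac{bP_k}{a_k}-\gamma
  =\kappa\log\frac{P_k}{P_{k'}}+\kappa(k-k'-N)\log\frac1\beta-\gamma .
\end{equation}
Let $J\leq N$ be the number of coordinates hit in $[0,n)$, so that
\eqref{increment} applies to $n-J$ values of $k$. The first terms on its right
telescope along each coordinate, and contribute at most
$\kappa\log(2.33/1.47)\leq2q$ per coordinate. The sum of the waits $k-k'$ is the
sum of the $J$ last hitting times minus the sum of the $J$ first hitting times.
The times in each group are distinct, so
\[
  \sum(k-k')\leq\sum_{j=1}^J(n-j)-\sum_{j=1}^{J}(j-1)=J(n-J)\leq N(n-J).
\]
(This is the counting behind the average theorem for juggling patterns
\cite{BEGW}.) The second terms in \eqref{increment} thus have a nonpositive sum.
We conclude that $H_n-H_0\leq15qJ-\gamma(n-J)$, which implies (1).

(2) By \eqref{above}, a coordinate with $|z_{0,i}|<\theta$ is not hit in $[0,n)$,
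so $z_{n,i}=z_{0,i}$. It follows that
$z_{n,i}^2-z_{0,i}^2\leq\theta^2(e^{2h_{n,i}}-e^{2h_{0,i}})$ for every $i$. The
function $e^{2h}-1$ is superadditive on $[0,\infty)$ and is at least $2h$. Hence,
by (1),
\[
  \Vert z_n\Vert^2-\Vert z_0\Vert^2\leq\theta^2(e^{2H_n}-1-2H_0)
  \leq30\nu+3(33K\nu)^2\leq31\nu .
\]

(3) Put $d_k=\max\{|z_{k,i_k}|-1,0\}$. The last formula in \eqref{z} gives
$r_k-1\leq\beta(r_{k-1}-1)+(1-\beta)d_k$, and so
\[
  r_{n-1}-1\leq(1-\beta)\sum_{k=0}^{n-1}\beta^{n-1-k}d_k .
\]
Let $\ell$ be the least positive integer with $\beta^\ell\leq\frac12$. Starting
from the right end, cut $[0,n)$ into blocks of $\ell$ times, the leftmost block
being possibly shorter. By Lemma \ref{regular}(2), no coordinate is hit twice in
a block. The sum of the $d_k$ over a block that begins at time $j$ is therefore
at most $\sum_i(e^{h_{j,i}}-1)\leq e^{H_j}-1\leq34K\nu$. The weights
$\beta^{n-1-k}$ on the successive blocks are at most $1,\frac12,\frac14,\dots$.
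Thus $r_{n-1}-1\leq68(1-\beta)K\nu$, and (3) follows because $c(1-\beta)<1$.
\end{proof}

We are ready for the main result of the section.

\begin{theorem}\label{sufficient}
If \eqref{star} holds and $\tau<\tau_N$, then Adam converges locally
exponentially.
\end{theorem}

\begin{proof}
By Theorem \ref{allnorms} and Proposition \ref{criterion}, it is enough to reach
a contradiction from $\tau\geq2$ and \eqref{nodrop}. We normalize as in Lemma
\ref{start}, and prove by induction that every $n\geq0$ is good.

Assume that the times in $[0,n)$ are good. Then $0.95\leq r_{n-1}\leq1.1$ and
$\Vert z_n\Vert_\infty\leq e^{H_n}\leq1.1$, so $r_n\leq1.1$ by \eqref{z}. Lemma
\ref{potential} gives $E_n\leq E_0+31\nu+140\tau K\nu$, while
$E_{n+1}\geq E_0-9\tau\nu$. Hence
\[
  D_n=(\tau-2)r_n^2+\frac{E_n-E_{n+1}}\tau\leq5q+25\nu+140K\nu\leq150K\nu .
\]
So $n$ is regular by Lemma \ref{regular}(1), and $a_n\geq-3q$ by Lemma
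\ref{start}(2). It follows that
\[
  \Vert z_{n+1}\Vert^2-\Vert z_n\Vert^2
  =\tau\bigl((\tau-2)r_n^2-2r_na_n\bigr)\leq12\tau\nu ,
\]
and then
\[
  -9\tau\nu\leq E_{n+1}-E_0\leq31\nu+12\tau\nu+\tau c(r_n^2-1).
\]
Therefore $r_n^2\geq1-37Kq\geq e^{-40Kq}$, and $n$ is good.

Now Lemma \ref{potential}(1) holds for every $n$. This is impossible, since
$\gamma>0$ and $H_n\geq0$.
\end{proof}

\section{The Exact Threshold}

Theorems \ref{necessary} and \ref{sufficient} together give our main result.

\begin{theorem}\label{main}
Let $C(w)=\frac\mu2\Vert w\Vert_\infty^2$ on $\mathbb{R}^N$, and assume that $N$
and $\beta=\beta_1\in(0,1)$ satisfy \eqref{star}. Then, for every
$\beta_2\in[0,1)$, Adam converges locally exponentially if and only if
\[
  \frac{\alpha\mu}{\sqrt\varepsilon}<2\,\frac{1+\beta_1^N}{1-\beta_1^N}.
\]
\end{theorem}

\begin{remark}
For a fixed $\beta$, condition \eqref{star} holds for all large $N$. More
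generally, let $\omega>2$ and $\beta^N\leq N^{-\omega}$. The function
$\beta^{N-2}(1-\beta)^2$ increases on $(0,1-2/N)$, so for large $N$ it is at most
its value at $\beta=N^{-\omega/N}$. The left-hand side of \eqref{star} is then
$O(N^{2-\omega}+N^{1-\omega}\log^2N)$. Thus \eqref{star} holds as soon as $N$ is
large in terms of $\omega$.
\end{remark}

Below the exponent $2$ a new obstruction appears. In it, one coordinate moves
much faster than the others and needs two consecutive hits to turn back.

\begin{example}\label{example}
Let $0<\omega<2$. There are arbitrarily large $N$, together with $\beta\in(0,1)$
and $\tau\in(2,\tau_N)$, such that $\beta^N\leq N^{-\omega}$ and Adam does not
converge locally exponentially on $\frac\mu2\Vert\cdot\Vert_\infty^2$.
\end{example}

\begin{proof}
Fix $\omega'\in(\omega,2)$. For a large integer $M$, put
\[
  k=\Bigl\lceil\frac{\omega'\log M}{\log3}\Bigr\rceil,\qquad N=k(M-2)+1,\qquad
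  \tau=\tau_{kM},\qquad\lambda=\frac1{c-\tau/2}.
\]
Since $kM>N$, we have $2<\tau<\tau_N$. We choose $\beta$ so that
\begin{equation}\label{closing}
  \beta^{M-1}(c\lambda+\tau)=\tau-1+\Bigl(\frac\tau2-1\Bigr)\lambda .
\end{equation}
To see that this is possible, let $\beta=t^{1/M}$ with $t\in[\frac14,\frac12]$.
As $M\to\infty$ we have $\tau\to2$, $\lambda\to0$ and $c\lambda\to1$, uniformly
in $t$. The difference of the two sides of \eqref{closing} is continuous in $t$
and tends uniformly to $3t-1$. So, for large $M$, there are solutions with
$\beta^M\to\frac13$. For them $\lambda=O(1/M)$, and both $\beta^{kM}$ and
$\beta^N$ are $M^{-\omega'+o(1)}$. As $N=M^{1+o(1)}$, for large $M$ we get
\begin{equation}\label{margins}
  \beta^N\leq N^{-\omega},\qquad 0<\lambda<\beta,\qquad
  \eta:=\frac{\lambda}{c(M-2)}<\frac{2\beta^{kM}}c .
\end{equation}

We construct a periodic strict trajectory whose radii $r_n$ have period $M$, with
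\[
  r_0=1+\lambda,\qquad r_j=1+(j-1)\eta\quad(1\leq j\leq M-1).
\]
Note that all $r_n\geq1$, and that $r_{M-1}=1+\lambda/c$. We prescribe the times
at which each coordinate is hit. We must then check that its modulus is $r_n$ at
those times, and less than $r_n$ at the others.

\emph{The fast coordinate} is hit when $n\equiv0,1\pmod M$. Denote its components
by $(U_n,W_n)$. It starts at $W_0=1+\lambda$, with $U_0$ equal to the right-hand
side of \eqref{closing}. Using $c\lambda=1+\tau\lambda/2$, we find
\[
  U_1=-c\lambda,\qquad W_1=1,\qquad
  U_n=-\beta^{n-1}(c\lambda+\tau)\quad(2\leq n\leq M).
\]
Thus $U_M=-U_0$ by \eqref{closing}. The sum $W_0+U_0$ equals $\tau(2+\lambda)/2$,
and by \eqref{z} the two hits subtract $\tau(2+\lambda)$ from it. Hence also
$W_M=-W_0$, and the motion repeats with alternating signs. The sequence
$W_1,\dots,W_M$ decreases strictly from $1$, and
\[
  -W_{M-1}=1+\lambda-\frac{U_0}c=1+\frac{\lambda-(\tau-2)}c<r_{M-1}.
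\]
Moreover $-W_{M-2}=-W_{M-1}-U_0/(\beta c)<1$, because $U_0>1>\lambda$. So
$|W_n|<r_n$ for $2\leq n\leq M-1$.

\emph{The slow coordinates} are indexed by the $N-1$ integers $j\in[0,kM)$ with
$j\not\equiv0,1\pmod M$. Let $\xi$ be the sequence \eqref{xi} with $\rho=1$ and
with $kM$ in place of $k$; it corresponds to $\tau=\tau_{kM}$. The $j$th slow
coordinate is $r_j\xi_{n-j}$, and it is hit when $n\equiv j\pmod{kM}$. Between two
hits it moves, up to sign, monotonically from $-r_j$ to $r_j$. Its first step
exceeds $2\beta/c>r_j-1$, so afterwards it is greater than $-1$. All its steps
exceed $2\beta^{kM}/c>\eta$, by \eqref{margins}. Therefore, $t$ steps before its
hit at time $n$, where $0<t<kM$, it is less than $r_n-t\eta$. Finally
$r_n-t\eta\leq r_{n-t}$: there is equality while $t$ is less than the residue of
$n$ modulo $M$, and for larger $t$ the left-hand side is less than $1$.

We have obtained a strict trajectory of period $2kM$, and Proposition
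\ref{obstruction} applies with $\rho=1$.
\end{proof}

We close with the numbers for $\beta_1=0.9$, and with the scope of the results.
For this value,
\[
  \tau_1=38,\qquad\tau_2\approx19.05,\qquad\tau_{10}\approx4.14,\qquad
  \tau_{200}\approx2+2.8\cdot10^{-9}.
\]
The left-hand side of \eqref{star} is less than $7.1\cdot10^{-5}$ at $N=200$ and
decreases from there on, so Theorem \ref{main} applies for all $N\geq200$.

Since $\tau_N\to2$, Theorem \ref{necessary} shows that the constant $2$ of
Theorem \ref{allnorms} is optimal for every $\beta_1$: no larger constant works
for all norms in all dimensions. Squared norms satisfy the hypotheses of
\cite[Theorem 2.11]{FG}. Hence no improvement of that theorem can allow
$\alpha\mu/\sqrt\varepsilon\geq\tau_N$ on $\mathbb{R}^N$ when $\delta\leq\mu/N$.

Two questions are not settled here. When \eqref{star} fails, our theorems leave
the interval $2\leq\tau<\tau_N$ undecided. Also, the initial states built in
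Proposition \ref{obstruction} have $v_0=0$ but, in general, $m_0\neq0$. The
convergence results cover the usual initialization $m_0=v_0=0$, but we do not
know whether the threshold stays the same when only that initialization is
allowed.

\end{document}
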